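# Scores Match Sets: The Price of Independent Sampling in Label-Blind Coreset Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**—A memory buffer can be filled by scoring samples one at a time and drawing them independently, or by choosing a diverse set jointly. We determine how much the second approach can gain when selection does not read the candidates' labels. Suppose that the order-two Rényi divergence of a known reference law from each true label law is at most $D$. Uniform label noise at rate $\nu$ gives $D=\ln(1/\nu)$. We prove that every negatively associated rule of fixed size is dominated by independent sampling with the same inclusion probabilities, multiplied by $D+4$ and capped at one. Domination means that every learner has a modified version with the same mean prediction and no larger covariance. The factor does not depend on the model, the dimension or the buffer size. The modified learner may be expensive to compute, but a Bayesian learner needs no modification to match its average squared error and cross-entropy. The factor is sharp: the worst-case oversampling at which the best sampling distribution matches the minimax squared error of the best fixed design is $D+O(1/D)$ for large $D$. With a fixed number of classes and an additive tolerance $\varepsilon$, it is $\min\{D,\ln(1/\varepsilon)\}+O(1)$, which also covers noiseless labels. Finally, we characterize the dominated rules up to a factor $e^D$, and show that no constant factor suffices against rules that read labels.

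**Index Terms**—Coreset Selection, Continual Learning, Negative Dependence, Experimental Design

## I. Introduction

Rehearsal-based Continual Learning (CL) keeps a small buffer of past samples, and Coreset Selection (CS) decides which ones. Many CS methods work at the level of sets. They cover the feature space, repel similar samples, or solve a bilevel program [2]–[5]. Gao et al. [1] proposed replacing this machinery by a per-sample score followed by random draws. They measure a buffer by the Mean Squared Error (MSE) between the model trained on it and the Bayes-optimal model. For learners that are local and stable, they bound the variance part of this error using the probabilities that regions of the input space are missed.

Their proposal raises a question that comes before the choice of any particular score: *how much is lost by giving up set-level selection?* For a local learner, a missed region causes only local damage. A general learner may depend on all of its samples at once, and may fail when a few are absent. The usual remedy is to draw until nothing is missed, which costs a factor of order $\ln N$ for a buffer of size $N$. The comparisons we know that avoid this factor concern linear estimators or smooth function classes.

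We answer the question for all learners and all model classes, provided that selection does not read the candidates' labels. The logarithm of the buffer size can be replaced by the logarithm of the inverse noise rate. Moreover, the purely local model is asymptotically the worst case.

The proof embeds most of a diverse buffer inside an independent one. It removes the bias caused by the missing part with signed weights. It then recovers the added variance by averaging over all possible embeddings.

Our contributions are as follows:

- Under a noise condition with parameter $D$, independent sampling at $D+4$ times the rate dominates every label-blind, negatively associated rule of fixed size (Theorem IV.1).
- A label-blind rule can be dominated exactly when it is *spread*, up to a factor $e^D$ in the rates (Theorem IV.2).
- We give a guarantee that needs no label noise (Theorem IV.3). For a fixed number of classes, we determine the worst-case price of independence up to an additive constant (Theorem IV.4).

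These results do not say that density is the right score. They also do not cover bilevel methods that read the candidates' labels, and Proposition IV.1 shows that no such extension is possible.

## II. Related Works

### A. Coreset Selection

Set-level rules include $k$-center selection [3], determinantal sampling [4] and pivotal sampling [5]. For a fixed estimator of a smooth empirical average, determinantal sampling can converge faster than independent sampling [4]. Limitations of selecting the top-scoring samples are proved in [6], [7]. Our comparison differs from these in that labels are random and the learner may be adapted to the sampler.

### B. Independent and Designed Samples

For least squares, independent sampling is near-optimal after logarithmic oversampling [8]. The logarithm disappears for suitably regularized ridge regression [9]. In survey sampling, the difference estimator attains a variance bound that depends on the design only through its inclusion probabilities [10], [11]. Theorem IV.2(a) extends that idea from totals to arbitrary learners. Random and fixed regression designs are asymptotically equivalent for sufficiently smooth classes [12].

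Barthelmé, Tremblay and Amblard [13], building on [14], extract a projection determinantal sample from $O(N\log N)$ independent proposals. Our embedding is a continuous-time version of their sampler.

### C. Spread Measures and Comparison of Channels

An independent set contains a member of a spread family after logarithmic oversampling [15]. Li [16] and Fang and Wang [17] recently obtained dimension-free comparisons, in which the spread set is either covered by two sets or first thinned. Our use of spreadness in a second-moment bound is close in spirit to that work. Those results do not by themselves preserve the risk of a learner that needs its whole buffer.

Corollary IV.1 is a comparison in the "less noisy" order, and its passage from $\chi^2$ to relative entropy follows Makur and Polyanskiy [19]. This order tensorizes [18], which reduces a fixed design to a comparison at one input. General dependent rules have no such product structure.

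**Table I. Symbol Specifications**

| Symbol | Description |
|---|---|
| $x_i,\ Y_i$ | Input and label of the $i$-th of $n$ candidates |
| $f,\ \mathcal F$ | Bayes-optimal model and the class containing it |
| $u_i,\ D_i$ | Reference label law and divergence bound |
| $M,\ N$ | Buffer chosen by a set-level rule, and its size |
| $V\sim\mathrm{Ind}(q)$ | Buffer containing each $i$ independently with probability $q_i$ |
| $T_M$ | Model trained on buffer $M$ |
| $b^S$ | The product $\prod_{i\in S}b_i$ |

## III. Problem Formulation

Fix a pool of inputs $x_1,\dots,x_n\in\mathcal X$, with repetitions allowed. The labels $Y_i\in\{1,\dots,K\}$, where $K\ge2$, are independent with laws $f_i=f(x_i)$. The class posterior $f$ is the Bayes-optimal model. It is unknown and belongs to an arbitrary class $\mathcal F$.

A *label-blind rule* is a random set $M\subseteq[n]$ that is independent of the labels and whose law does not depend on $f$. It may depend on all the inputs, on a pretrained network and on separate pilot data, which we treat as fixed. All rules are label-blind unless stated otherwise.

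A *learner* maps $(M,(Y_i)_{i\in M})$ to a bounded measurable function $T_M:\mathcal X\to\mathbb R^K$, possibly using its own randomness. For a test input $x$ drawn independently from a law $P_X$, its MSE is
$$
\mathcal R_f(M,T)=\mathbb E\|T_M(x)-f(x)\|_2^2
=\mathbb E_x\Big[\operatorname{tr}\operatorname{Cov}T_M(x)+\|\mathbb E T_M(x)-f(x)\|_2^2\Big]. \tag{1}
$$
This is the criterion of [1], averaged also over the labels.

**Definition III.1.** $\mathrm{Ind}(q)$ *dominates* $M$ if for every learner $T$ there is a learner $T'$ such that, for all $f\in\mathcal F$ and all $x$,
$$
\mathbb E\,T'_V(x)=\mathbb E\,T_M(x),\qquad \operatorname{Cov}T'_V(x)\preceq\operatorname{Cov}T_M(x).
$$

The same $T'$ must work for every $f$. By (1), domination gives $\mathcal R_f(V,T')\le\mathcal R_f(M,T)$ for every test law.

**Definition III.2.** Let $\pi\in(0,1]^n$. The rule $M$ is *$\pi$-spread* if $\mathbb P(S\subseteq M)\le\pi^S$ for all $S$. It is *$\pi$-repulsive* if it has a fixed size $N$ and
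$$
\mathbb P(i\in M\mid S\subseteq M)\le\pi_i\quad\text{whenever } i\notin S \text{ and }\mathbb P(S\subseteq M)>0. \tag{2}
$$

Repulsive rules are spread. After discarding candidates that are never selected, every negatively associated rule of size $N$ is repulsive with $\pi_i=\mathbb P(i\in M)$, and then $\sum_i\pi_i=N$. This covers stratified sampling and all fixed-size strongly Rayleigh laws, including determinantal, volume and pivotal sampling [20], [21].

## IV. The Role of Dependence in Sample Selection

This section states the results. Section V describes the main construction, and the Appendix contains all proofs.

### A. Domination of Repulsive Rules

**Assumption IV.1.** There are known label laws $u_i$ and numbers $D_i<\infty$ such that every $f\in\mathcal F$ satisfies
$$
D_2(u_i\|f_i):=\ln\sum_{k:\,u_i(k)>0}\frac{u_i(k)^2}{f_i(k)}\le D_i\qquad(1\le i\le n).
$$

If each label is replaced by a uniform one with probability $\nu$, the assumption holds with uniform $u_i$ and $D_i=\ln(1/\nu)$, for any number of classes. The prediction of a pilot model may also serve as $u_i$. No relation between different inputs is assumed.

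**Theorem IV.1.** *Under Assumption IV.1, let $M$ be $\pi$-repulsive, and let $C_i>0$ satisfy*
$$
\frac4{C_i}+\frac{e^{D_i}-1}{e^{C_i}-1}\le1. \tag{3}
$$
*Then $\mathrm{Ind}(q)$ with $q_i=\min\{1,C_i\pi_i\}$ dominates $M$. Condition (3) holds for $C_i=D_i+4$, and also for $C_i=D_i+5/D_i$ when $D_i\ge13$.*

**Remark.** With 5% label noise, an independent buffer of expected size at most $7N$ matches any given negatively associated buffer of size $N$. Each candidate's score is just its inclusion probability under the original rule. The proof is valid on any measurable label space. For regression with Gaussian noise of variance $\sigma^2$ and means bounded by $b$, one may take $D_i=b^2/\sigma^2$.

The learner $T'$ uses the law of $M$ and the unlabeled pool. For Bayesian learning, neither is needed.

**Corollary IV.1.** *Suppose that $\mathrm{Ind}(q)$ dominates $M$, and draw $f$ from any prior on $\mathcal F$. Consider the learner that outputs the posterior mean of $f$ given its buffer. Its average MSE and its average cross-entropy are no larger on $V$ than on $M$.*

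### B. Which Rules Can Be Dominated

**Theorem IV.2.**

*(a) Under Assumption IV.1, every $\pi$-spread rule is dominated by $\mathrm{Ind}(q)$, where*
$$
q_i=\frac{e^{D_i}\pi_i}{1+(e^{D_i}-1)\pi_i}\le e^{D_i}\pi_i. \tag{4}
$$

*(b) Let $\mathcal F$ consist of all models satisfying Assumption IV.1, where each $D_i>0$ and no $u_i$ is a point mass. Suppose that the pool inputs are distinct and that $\mathcal X$ contains a further input. If $\mathrm{Ind}(q)$ dominates $M$, then $\mathbb P(S\subseteq M)\le q^S$ for all $S$. The same conclusion follows if the MSE comparison of Corollary IV.1 holds for all priors and test laws.*

**Remark.** Formula (4) multiplies each candidate's odds of inclusion by $e^{D_i}$. As $D_i\to0$, the sufficient and necessary conditions coincide. When the reference laws are accurate, diversity therefore saves only a vanishing fraction of the budget.

These theorems give our first conclusion. **(C1) With noisy labels, a label-blind rule can beat constant-factor oversampling from its own inclusion probabilities only through positive correlations. Diversity cannot do so.**

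### C. Selection without Label Noise

Assumption IV.1 can be dropped if we tolerate a small additive error.

**Theorem IV.3.** *Let $M$ be $\pi$-repulsive of size $N$, let $C>0$, and put $q_i=\min\{1,C\pi_i\}$. Let $T$ take values in the probability simplex. There is a learner that uses $V\sim\mathrm{Ind}(q)$ and $m\ge0$ further labeled examples drawn independently from the test distribution, and whose MSE for every $f$ is at most*
$$
\mathcal R_f(M,T)+\frac{4Ne^{-C}\ln K}{m+1}.
$$
*For $m\ge1$ and any per-example loss in $[0,1]$, including classification error, there is such a learner whose expected loss exceeds that of $T_M$ by at most $\sqrt{Ne^{-C}\ln K/(2m)}$.*

### D. The Price of Independence

We now compare the best set with the best score. A *problem of level $D$* consists of $\mathcal X$, $P_X$ and $\mathcal F$, together with reference laws satisfying $D_2(u(x)\|f(x))\le D$ for all $x$ and all $f\in\mathcal F$. Level $D=\infty$ imposes no restriction. Each chosen input receives an independent label. Define
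$$
\mathcal R_{\rm set}(N)=\inf_{x_1,\dots,x_N}\ \inf_T\ \sup_{f\in\mathcal F}\mathrm{MSE},
\qquad
\mathcal R_{\rm score}(m)=\inf_{Q}\ \inf_T\ \sup_{f\in\mathcal F}\mathrm{MSE}.
$$
In the second expression, the learner receives a Poisson$(m)$ number of inputs drawn independently from a law $Q$ on $\mathcal X$.

The *price of independence* $\Gamma(D,\varepsilon)$ is the infimum of all $C$ such that
$$
\mathcal R_{\rm score}(CN)\le\mathcal R_{\rm set}(N)+\varepsilon
$$
for every $N$ and every $K$-class problem of level $D$.

**Theorem IV.4.** *For $0<D<\infty$,*
$$
D\le\Gamma(D,0)\le D+4,
$$
*and $\Gamma(D,0)\le D+5/D$ when $D\ge13$. For $0<D\le\infty$ and $0<\varepsilon<1$,*
$$
\min\Big\{D,\ln\frac1\varepsilon\Big\}-2\ \le\ \Gamma(D,\varepsilon)\ \le\ \min\Big\{D+4,\ 1+\ln\frac{4\ln K}{\varepsilon}\Big\}.
$$

**Remark.** The lower bounds hold for each $N$. They come from $N$ unrelated regions of equal mass, some of which an independent sample misses. This is the effect represented by the terms $(1-\mathrm p_i)^N$ in the bound of [1]. The upper bounds show that no interaction between regions can increase the worst-case price by more than an additive constant, for fixed $K$.

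The Poisson sample size is only a convenience. For $0<\gamma\le1$, using exactly $\lceil(1+\gamma)CN\rceil$ draws adds at most $2e^{-\gamma^2CN/3}$ to the MSE, by the Chernoff bound.

**(C2) The worst-case price of independence is set by the noise level and the tolerance. It does not grow with the buffer size or the complexity of the model.**

### E. Rules That Read Labels

**Proposition IV.1.** *Let $K=2$, $n=N^2$ and $f\equiv(\eta,1-\eta)$ with $\eta\in[1/4,3/4]$. There is a label-dependent rule of size $N$, and a learner for it, with MSE at most $1/N^2$. For every label vector, this rule is stratified with all inclusion probabilities equal to $1/N$. Every label-blind rule of expected size $m\ge1$ has minimax MSE at least $1/(256m)$.*

**Remark.** A rule that sees the labels can cancel their noise, which here gives a quadratic saving. Label-blindness therefore cannot be removed from our theorems.

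## V. Learning from an Independent Buffer

We construct the learner $T'$ of Theorem IV.1. Call $i$ *light* if $C_i\pi_i<1$, and *heavy* otherwise. Heavy candidates always belong to $V$. Put $h_i=C_i$ for light $i$ and $h_i=0$ for heavy $i$.

### A. Embedding the Diverse Buffer

Given $V$, we grow a set $B_t$ in continuous time from $B_0=\varnothing$. While $i$ is outside this set, define
$$
r_i(t)=\mathbb P(i\in M\mid S\subseteq M)\big|_{S=B_{t-}},\qquad \Lambda_i(t)=\int_0^t r_i(s)\,ds.
$$

**Algorithm 1: Embedding $M$ into $V$**

1. For each light $i\in V$, draw $\tau_i$ uniformly from $[0,C_i]$. For each $i\in[n]$, draw $\zeta_i\sim\mathrm{Exp}(1)$. All draws are independent.
2. A light $i\in V$ enters the set at time $\tau_i$ with probability $r_i(\tau_i)e^{-\Lambda_i(\tau_i)}/\pi_i$, using its own independent coin. By (2), this is a valid probability.
3. Any $i\in[n]$ that has not entered by time $h_i$ enters at the first $t>h_i$ with $\Lambda_i(t)-\Lambda_i(h_i)=\zeta_i$, if there is one.
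4. Return the final set and its entry times $t_i$.

Steps 2 and 3 run concurrently. Lemma A.2 shows that the final set has exactly the law of $M$, so we also call it $M$. Candidates that enter in Step 3 may lie outside $V$, and their labels are then unavailable.

### B. Repairing the Missing Labels

Let $U_i$ be the operator that averages the $i$-th label over the reference law $u_i$. For a function $g$ of the labels and $a\in\mathbb R^n$, define
$$
g[a]=\prod_{i=1}^n\big(a_iI+(1-a_i)U_i\big)\,g. \tag{5}
$$
This function does not involve $f$, and it does not read label $i$ when $a_i=0$. We choose
$$
a_i=\begin{cases}\mathbf 1\{t_i\le C_i\}/(1-e^{-C_i}),& i\in M\text{ light},\\ 1,& i\in M\text{ heavy},\\ 0,& i\notin M.\end{cases} \tag{6}
$$
The new learner averages over the randomness of Algorithm 1:
$$
T'_V=\mathbb E\big[\,T_M[a]\ \big|\ V,Y\,\big]. \tag{7}
$$
Since $a_i\ne0$ implies $i\in V$, it reads only labels in $V$. Some weights $1-a_i$ are negative, so its output may leave the simplex. Projecting back onto the simplex can only lower the MSE. Evaluating (7) may take exponential time.

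## VI. Conclusion and Future Works

For label-blind selection with noisy labels, independent sampling matches every fixed-size negatively associated rule after oversampling by $D+4$. The worst-case price of replacing the best set by the best score is $D+O(1/D)$ for large $D$. This gives the score-based approach of [1] a statistical justification that needs no locality or stability assumption, and Proposition IV.1 marks its limit.

We do not address two computational questions. One is when good scores can be found without first solving the set-level problem. The other is which efficient training procedures attain the guarantee of (7).

## Appendix

### Relevant Lemmas and Proofs

Two reductions apply to both domination proofs. First, averaging out a learner's own randomness preserves its mean and does not increase its covariance, so we may take $T$ deterministic. Second, our maps $T\mapsto T'$ are linear and act separately on each output coordinate. Applying them to $\langle v,T(x)\rangle$ for arbitrary $v$ and $x$, it suffices to prove
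$$
\mathbb E\,T'_V=\mathbb E\,T_M,\qquad \mathbb E(T'_V)^2\le\mathbb E\,T_M^2 \tag{8}
$$
for bounded real-valued learners.

Fix $f\in\mathcal F$ and put $\chi_i=e^{D_i}-1$. Let $\|\cdot\|$ be the $L^2$ norm under $\bigotimes_if_i$. Let $E_i$ average the $i$-th label over $f_i$, and put
$$
\Delta_i=I-E_i,\qquad G_i=U_i-E_i.
$$
Operators with different indices commute, and a set subscript denotes their product. For a bounded function $g$ and disjoint sets $R,Q$, define
$$
g_S=\Delta_SE_{[n]\setminus S}\,g,\qquad g_{R,Q}=G_Q\,g_{R\cup Q}.
$$
The $g_S$ form the Hoeffding decomposition of $g$ [22]. Thus $\|g\|^2=\sum_S\|g_S\|^2$, and $g_S=0$ if $g$ ignores some label in $S$. For $g=T_M$ we write $T_{M,S}$ and $T_{M,R,Q}$.

**Lemma A.1.** *For every $a\in\mathbb R^n$,*
$$
g[a]=\sum_{R\cap Q=\varnothing}a^R(1-a)^Q\,g_{R,Q},
\qquad \|g_{R,Q}\|^2\le\chi^Q\|g_{R\cup Q}\|^2. \tag{9}
$$
*The function $g_{R,Q}$ depends only on the labels in $R$ and has mean zero in each of them. In particular, terms with different $R$ are orthogonal.*

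*Proof.* We have
$$
a_iI+(1-a_i)U_i=E_i+a_i\Delta_i+(1-a_i)G_i,\qquad G_i=G_i\Delta_i.
$$
Expanding the product in (5) gives the identity. The operators $E_i$ and $G_i$ remove the dependence on label $i$, while $\Delta_i$ centers it. This gives the last two assertions.

Finally, $G_ig=E_i[(du_i/df_i-1)g]$, and $E_i(du_i/df_i-1)^2\le\chi_i$ by Assumption IV.1. By Cauchy–Schwarz, $\|G_ig\|^2\le\chi_i\|g\|^2$. Apply this for each $i\in Q$. ∎

**Lemma A.2.** *Under the repulsion condition (2), for any $C_i>0$, draw $V\sim\mathrm{Ind}(q)$ with $q_i=\min\{1,C_i\pi_i\}$ and run Algorithm 1. Then:*

*(i) The final set has the law of $M$. Given this set, its entry times are independent $\mathrm{Exp}(1)$ variables.*

*(ii) If $i\in M$ is light and $t_i\le C_i$, then $i\in V$ and $t_i=\tau_i$.*

*Proof.* Part (ii) holds because only Step 2 can admit a light candidate by time $C_i$.

For (i), call the membership of $i$ in $V$, its coin, $\tau_i$ and $\zeta_i$ the *private variables* of $i$. They are independent across candidates. Fix a prescribed history of the growing set, which determines the functions $r_i$ and $\Lambda_i$.

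For light $i$, the event $\{i\in V,\ \tau_i\in ds\}$ has density $q_i/C_i=\pi_i$ on $[0,C_i]$. Along the prescribed history, the probability that $i$ has not entered by time $t\le C_i$ is therefore
$$
1-\int_0^t r_i(s)e^{-\Lambda_i(s)}\,ds=e^{-\Lambda_i(t)}.
$$
By Step 3, the same formula holds for $t>C_i$, and for heavy $i$ at all times.

The event that the process follows a given history is an intersection of events, each involving the private variables of one candidate. Given the history, the candidates that have not entered thus remain independent, and each has hazard rate $r_i(t)$. So $B_t$ is a Markov jump process that moves from $S$ to $S\cup\{i\}$ at rate $\mathbb P(i\in M\mid S\subseteq M)$.

Since $|M|=N$, the total rate out of $S$ is $N-|S|$. Put $s_0=0$. The density of entries $i_1,\dots,i_N$ at times $s_1<\dots<s_N$ is
$$
\prod_{j=1}^N\mathbb P\big(i_j\in M\mid i_1,\dots,i_{j-1}\in M\big)\,e^{-(N-j+1)(s_j-s_{j-1})}
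=\mathbb P\big(M=\{i_1,\dots,i_N\}\big)\prod_{j=1}^Ne^{-s_j}.
$$
This is the law asserted in (i). ∎

### Proof of Theorem IV.1

Use the learner (7). The variables $V,M,\tau,t$ are jointly independent of the labels.

**Mean.** By Lemma A.2(i), given $M$, the weights $(a_i)_{i\in M}$ are independent with mean one. Their variances are $v_i=1/(e^{C_i}-1)$ for light $i$ and $v_i=0$ for heavy $i$. The function $T_M[a]$ is affine in each $a_i$ and does not depend on $a_i$ for $i\notin M$. Hence $\mathbb E[T_M[a]\mid M,Y]=T_M$, which gives the first part of (8).

**Decomposition.** By Lemma A.1, $T'_V=\sum_RH_R$, where
$$
H_R=\mathbb E\big[a^RW_R\mid V,Y\big],\qquad W_R=\sum_{Q\subseteq M\setminus R}(1-a)^Q\,T_{M,R,Q}.
$$
Given $V$, the function $H_R$ depends only on the labels in $R$ and is centered in each. Therefore
$$
\mathbb E(T'_V)^2=\sum_R\mathbb E H_R^2. \tag{10}
$$
Given $M$, the products $(1-a)^Q$ for different $Q\subseteq M$ are orthogonal. So (9) gives
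$$
\mathbb E[W_R^2\mid M]\le\sum_{Q\subseteq M\setminus R}v^Q\chi^Q\,\|T_{M,R\cup Q}\|^2. \tag{11}
$$

**Gain from averaging over embeddings.** Given $V$, the times $\tau_i$ are uniform. Given $M$, the times $t_i$ are exponential. We exploit this difference with a weighted Cauchy–Schwarz inequality.

Let $R'$ be the set of light elements of $R$. If $R\not\subseteq V$, then $H_R=0$. Otherwise,
$$
H_R^2\le\mathbb E\Big[\prod_{i\in R'}e^{-\tau_i/2}\ \Big|\ V\Big]\cdot
\mathbb E\Big[(a^R)^2\prod_{i\in R'}e^{\tau_i/2}\;W_R^2\ \Big|\ V,Y\Big].
$$
The first factor equals $\prod_{i\in R'}2(1-e^{-C_i/2})/C_i$, which does not depend on $V$. In the second factor, Lemma A.2(ii) lets us replace $\tau_i$ by $t_i$ wherever $a^R\neq0$.

Now take expectations and condition on $M$. Only sets $M\supseteq R$ contribute. Given $M$, the variable $W_R$ is independent of $(t_i)_{i\in R}$. For light $i\in M$,
$$
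\mathbb E\big[a_i^2e^{t_i/2}\mid M\big]=\frac{2(1-e^{-C_i/2})}{(1-e^{-C_i})^2}.
$$
The two factors belonging to a light $i$ multiply to
$$
\frac{4}{C_i(1+e^{-C_i/2})^2}\le\frac4{C_i}.
$$
Put $\theta_i=4/C_i$ for light $i$ and $\theta_i=1$ for heavy $i$. We have shown that
$$
\mathbb E H_R^2\le\theta^R\;\mathbb E\big[\mathbf 1\{R\subseteq M\}\,W_R^2\big]. \tag{12}
$$

**Summation.** Combine (10)–(12) and group the terms by $S=R\cup Q$:
$$
\mathbb E(T'_V)^2\le\mathbb E_M\sum_{S\subseteq M}\|T_{M,S}\|^2\prod_{i\in S}(\theta_i+v_i\chi_i).
$$
Each factor equals one for heavy $i$, and is at most one for light $i$ by (3). The right side is therefore at most $\mathbb E\,T_M^2$. This proves (8).

**Choice of $C_i$.** The function $(e^z-1)/z$ is increasing. For $C=D+4$, this gives $(e^D-1)/(e^C-1)\le D/C$, so (3) holds. For $C=D+5/D$, the left side of (3) is at most
$$
\frac4D+e^{-5/D}\le1-\frac1D+\frac{25}{2D^2},
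$$
which is at most one when $D\ge13$. ∎

### Proof of Corollary IV.1

Selection is label-blind, so the posterior given a buffer does not depend on the rule that produced it. Apply domination to the posterior mean on $M$. This gives a learner on $V$ with no larger average MSE, and the posterior mean on $V$ is at least as good as that learner.

For cross-entropy, take two priors on $\mathcal F$. Let $P_M,Q_M$ and $P_V,Q_V$ be the resulting laws of the labeled buffers. The formula
$$
1+\chi^2(P\|Q)=\sup_T\big(2\,\mathbb E_PT-\mathbb E_QT^2\big),
$$
together with (8), gives $\chi^2(P_V\|Q_V)\ge\chi^2(P_M\|Q_M)$. Mixtures of priors are again priors, and
$$
\mathrm{KL}(P\|Q)=\int_0^1\chi^2\big(P\,\|\,(1-s)P+sQ\big)\,\frac{ds}{s}.
$$
Hence $\mathrm{KL}(P_V\|Q_V)\ge\mathrm{KL}(P_M\|Q_M)$.

Fix a test input $x$ with label $y$. The mutual information between $y$ and the buffer is $\sum_k\mathbb P(y=k)\,\mathrm{KL}(P^k\|P)$. Here $P$ arises from the given prior, and $P^k$ from that prior reweighted by $f(x)_k$. This information is therefore at least as large for $V$ as for $M$. The average cross-entropy of the posterior mean at $x$ equals the entropy of $y$ minus this information. ∎

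### Proof of Theorem IV.2

(a) Let $g=\mathbb E_MT_M$, a function of all $n$ labels. Put $a_i=\mathbf 1\{i\in V\}/q_i$ and $T'_V=g[a]$. This learner reads only labels in $V$. The $a_i$ are independent with mean one, so the means in (8) agree.

In (9), terms with different $R$ are orthogonal in the labels. Terms with the same $R$ and different $Q$ are orthogonal in $a$. Since $\mathbb E a_i^2=1/q_i$ and $\mathbb E(1-a_i)^2=(1-q_i)/q_i$,
$$
\mathbb E(T'_V)^2\le\sum_S\|g_S\|^2\prod_{i\in S}\frac{1+\chi_i(1-q_i)}{q_i}=\sum_S\frac{\|g_S\|^2}{\pi^S},
$$
where the equality uses (4).

Moreover, $g_S=\mathbb E_M[\mathbf 1\{S\subseteq M\}T_{M,S}]$. By Cauchy–Schwarz and spreadness, $\|g_S\|^2\le\pi^S\,\mathbb E_M\|T_{M,S}\|^2$. Summing over $S$ proves (8).

(b) By Corollary IV.1, it suffices to assume the MSE comparison. Fix a nonempty $S$. For $i\in S$, choose a function $\phi_i$ on the labels with $u_i$-mean zero and $u_i$-variance one.

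Define a prior using independent uniform signs $s_i$. Put $f_i=(1+\delta s_i\phi_i)u_i$ for $i\in S$ and $f_i=u_i$ for $i\notin S$. For small $\delta>0$, Assumption IV.1 holds. Put all test mass on an input $x_0$ outside the pool. Let its label be $1$ if $b=\prod_{i\in S}s_i$ equals $1$, and $2$ otherwise.

If the buffer misses an element of $S$, the posterior mean of $b$ is zero. Otherwise it equals $\prod_{i\in S}\delta\phi_i(Y_i)$. The average MSE of the posterior mean under any rule $M$ is thus
$$
\tfrac12\big(1-\delta^{2|S|}\,\mathbb P(S\subseteq M)\big).
$$
Comparing this with the same expression for $V$ gives $\mathbb P(S\subseteq M)\le q^S$. ∎

### Proof of Theorem IV.3

Run Algorithm 1 once with $C_i=C$. By Lemma A.2, $M$ has the correct law and $\mathbb E|M\setminus V|\le Ne^{-C}$.

Fix the random seed of $T$, and train it on $M$ once for each possible assignment of the labels in $M\setminus V$. This gives a list of $J=K^{|M\setminus V|}$ predictors, with
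$$
\mathbb E\ln J\le Ne^{-C}\ln K. \tag{13}
$$
One of them is the predictor $T_M$ trained on the true labels. Condition on the embedding, the seed and all pool labels. The list is then fixed, and the $m$ further examples are independent of it.

The function $p\mapsto\exp(-\|p-e_y\|_2^2/4)$ is concave on the simplex, since $\|p-e_y\|_2^2\le2$. Here $e_y$ is the indicator vector of label $y$. Exponential weighting with rate $1/4$ therefore has cumulative squared loss within $4\ln J$ of the best listed predictor on any sequence [23, Section 3.3].

Apply this bound to $m+1$ independent examples. The $m+1$ predictors it produces use only the first $m$ examples. By convexity, their average has expected squared loss within $4\ln J/(m+1)$ of that of $T_M$. Expected squared loss and MSE differ by a constant depending only on $f$ and $P_X$. Now (13) gives the first claim.

For a loss in $[0,1]$, choose the listed predictor with the least empirical loss. By Hoeffding's maximal inequality, its expected excess over $T_M$ is at most $\sqrt{\ln J/(2m)}$. Jensen's inequality and (13) give the second claim. ∎

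### Proof of Theorem IV.4

**Upper bounds.** Fix a design $x_1,\dots,x_N$ and a learner, which we may take to be simplex-valued. Form a pool with $L$ copies of each $x_j$, and let $M$ pick one copy of each uniformly. This rule is repulsive with $\pi_i=1/L$, and it reproduces the given design.

For $L>C$, the independent buffer with $q_i=C/L$ holds a Binomial$(L,C/L)$ number of copies of each $x_j$, independently over $j$. If $C$ satisfies (3), Theorem IV.1 gives a learner on this buffer with no larger MSE for every $f$. After projection onto the simplex, its loss is at most $2$.

Now draw Poisson$(CN)$ inputs from the empirical law of the design. Assign each draw uniformly to one of the indices $j$ with that input. The resulting counts are independent Poisson$(C)$ variables. When a count is at most $L$, assign its draws to uniformly chosen distinct copies. This simulates the labeled independent buffer within total variation $NC^2/L$, uniformly in $f$. Letting $L\to\infty$ and taking infima gives $\mathcal R_{\rm score}(CN)\le\mathcal R_{\rm set}(N)$.

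For the bound involving $\varepsilon$, take $C=\ln(4\ln K/\varepsilon)$. Draw Poisson$((C+1)N)$ inputs from the mixture of the design's empirical law and $P_X$, with weights in the ratio $C:1$. Random marking splits this sample into two independent Poisson samples, one from each component.

The second sample has size $m\sim\mathrm{Poisson}(N)$, and $\mathbb E[1/(m+1)]\le1/N$. Theorem IV.3 and the same limit in $L$ bound the extra MSE by $4e^{-C}\ln K=\varepsilon$.

**Lower bounds.** Let $\mathcal X=[N]$ with uniform $P_X$. Use only two labels, written $\pm1$, with uniform reference law. Put $\rho^2=1-e^{-D}$. For $s\in\{\pm1\}^N$, let the label of input $j$ have mean $\rho s_j$. This problem has level $D$.

Observe one label $y_j$ at each input, and predict the label law with mean $\rho^2y_j$. For every $s$, the MSE is
$$
\tfrac12\,\mathbb E(\rho^2y_j-\rho s_j)^2=\tfrac12\rho^2e^{-D}.
$$

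Now give $s$ the uniform prior, and consider any sampling law $Q$. Input $j$ is missed with probability $e^{-CNQ(j)}$, and the Bayes error at a missed input is $\rho^2/2$. By Jensen's inequality, $\mathcal R_{\rm score}(CN)\ge\frac12\rho^2e^{-C}$.

Every admissible $C$ in the definition of $\Gamma(D,\varepsilon)$ therefore satisfies
$$
e^{-C}\le e^{-D}+2\varepsilon/\rho^2.
$$
For $\varepsilon=0$, this gives $C\ge D$. For $D\ge2$, the right side is at most $4\max\{e^{-D},\varepsilon\}$, so $C\ge\min\{D,\ln(1/\varepsilon)\}-2$. For $D<2$, that bound is trivial. ∎

### Proof of Proposition IV.1

Sort the pool by label, cut it into $N$ blocks of size $N$, and pick one candidate uniformly from each block. Predict the label frequencies of the buffer.

At most one block contains both labels. Given the labels, the buffer frequency is therefore unbiased for the pool frequency, with variance at most $1/(4N^2)$. The pool frequency has mean $\eta$ and variance at most $1/(4N^2)$. Summing over the two coordinates gives an MSE of at most $1/N^2$.

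For a label-blind rule, compare $\eta=\frac12\pm\delta$ with $\delta=1/(8\sqrt m)$. Each observed label contributes relative entropy at most $4\delta^2/(\frac14-\delta^2)\le18\delta^2$. The two buffer laws thus have relative entropy at most $18/64$, and total variation at most $1/2$ by Pinsker's inequality. Under one of the two models, any estimate of $\eta$ errs by at least $\delta$ with probability at least $1/4$. The minimax MSE is therefore at least $\delta^2/4=1/(256m)$. ∎
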